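# Exact Asymptotic Minimax Errors for Average Treatment Effect under Heterogeneous Contamination of Symmetric Light-Tailed Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density power estimators of Harada and Fujisawa estimate the mean of a symmetric potential outcome in the presence of distant outliers, but they are biased when the contamination ratio depends on the covariates. We determine how far this bias can be reduced when no model or smoothness is assumed for the ratio or the regression function. Suppose that the covariate distribution has no atoms, the propensity score is known and bounded away from 0 and 1, and the outliers avoid a known window. Let the ratio range over $[\varepsilon_-,\varepsilon_+]\subset[0,1)$, and put $\Lambda=\log\{(1-\varepsilon_-)/(1-\varepsilon_+)\}>0$. For Gaussian errors of known variance and a regression function bounded by $B$, the minimax root mean square error of a potential mean is asymptotic to $(2\Lambda B/\pi)\log\log n/\log n$ for every fixed window. Moving the outliers arbitrarily far away only halves it. If we know only the tail bound $2\exp(-y^r)$ with $r>1$, and the window is wide enough, the error is asymptotic to $\Lambda/\{2(\log n)^{1-1/r}\}$. For $r=1$, no estimator is uniformly consistent. For the average treatment effect, the asymptotic errors double. The bounds are attained by inverse probability weighted M-estimators, which remain uniformly consistent with a wrong propensity score that is bounded away from zero.

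## 1. Introduction

Inverse probability weighting (IPW) and doubly robust (DR) estimators of the average treatment effect (ATE) are linear in the outcomes, so a few gross errors can ruin them. Medians limit the damage, although a bias of the order of the contamination ratio is unavoidable when the outliers are arbitrary (Huber, 1964). Harada and Fujisawa (2021) obtained more from two assumptions: the potential outcome has a symmetric marginal density, and the outliers are far from it. Their density power weights nearly eliminate the bias when the contamination ratio is constant. When the ratio is a function $\varepsilon(X)$ of the covariates, which they call heterogeneous contamination, all three of their estimating equations are biased, even with the true propensity score. The remedy that they mention requires a correct model for $\varepsilon(X)$.

This bias is a selection bias, because discarding the outliers leaves the clean observations reweighted by $1-\varepsilon(X)$. Aronow and Lee (2013) bounded a mean under unknown weights with a bounded ratio, and Miratrix et al. (2018) shortened the bounds by using symmetry. The closest minimax results are those of Ma et al. (2024) for missing data. At a fixed level of selection, they obtain the rate $1/\sqrt{\log n}$ for a Gaussian location family, and errors that do not tend to zero for nonparametric classes such as the sub-Gaussian class. Ma et al. (2026) study adaptive confidence intervals under a tail condition or under symmetry, and their nonparametric lengths are also of constant order. To our knowledge, neither the rate nor the constant was known for the symmetric models of unknown shape considered here.

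In this paper, we find the minimax error, with its leading constant, in two such models. In the first, the errors are Gaussian with known variance and the regression function is bounded but otherwise arbitrary. The bias can then be removed without a model for $\varepsilon(X)$, but only at the rate $\log\log n/\log n$. Any fixed window free of outliers suffices, and no widening of it gains more than a factor of two. In the second model, only a tail bound $2\exp(-y^r)$ is known. There, uniform consistency holds for $r>1$ and a growing window, and it fails for $r=1$ or a bounded window. In particular, symmetry and a sub-Gaussian tail together give the rate previously known for the Gaussian family.

Several tools come from earlier work. We hide the covariates behind random rough functions, following Robins and Ritov (1997). The duality between moment matching and polynomial approximation is that of Lepski et al. (1999) and Cai and Low (2011). The scale $\log n/\log\log n$ for Gaussian mixtures appears in Wu and Yang (2020), and Tai and Aragam (2023) estimated the moments of a mixing distribution from a censoring window. The factor $\pi$ comes from the inequality of Mhaskar and Saff (1984) for the weight $e^{-|x|}$. Our contribution is to show that this inequality governs both the least favorable contamination and the best estimating function.

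Section 2 describes the models, and Section 3 states the minimax errors. Sections 4 and 5 present the optimal estimators and the least favorable distributions. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Potential Outcome and Contamination

We observe $n$ independent copies of an outcome $Y$, a treatment $T\in\{0,1\}$, and a Euclidean covariate $X$. The distribution of $X$ is fixed and has no atoms. The propensity score $p(x)=P(T=1\mid X=x)$ is fixed and satisfies $c_0\le p\le 1-c_0$ for some $c_0>0$. The symbol $\pi$ always denotes the circle constant.

Let $g_t(y\mid x)$ be the conditional density of the potential outcome $Y^{(t)}$, and let $\mu^{(t)}=\mathbb E[Y^{(t)}]$. The ATE is $\mu^{(1)}-\mu^{(0)}$. We assume unconfoundedness and consistency, and we use the contamination model of Harada and Fujisawa. The density of $Y$ given $(T,X)=(t,x)$ is
$$(1-\varepsilon_t(x))\,g_t(y\mid x)+\varepsilon_t(x)\,\delta_t(y\mid x),$$
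where $\delta_t$ is the density of the outliers. Fix $B>0$, $0\le\varepsilon_-<\varepsilon_+<1$, and a sequence $D_n$ with $\inf_nD_n>0$.

**Assumption 1.** For $t=0,1$:

1. The marginal density of $Y^{(t)}$ is symmetric about $\mu^{(t)}\in[-B,B]$.
2. The function $\varepsilon_t$ is measurable, and $\varepsilon_-\le\varepsilon_t(x)\le\varepsilon_+$.
3. $\delta_t(y\mid x)=0$ for $|y|\le D_n$.

The third condition is an exact version of the assumption that the outliers are distant. We call $[-D_n,D_n]$ the window. Heterogeneity is measured by
$$\Gamma=\frac{1-\varepsilon_-}{1-\varepsilon_+},\qquad \Lambda=\log\Gamma .$$

### 2.2 Outcome Models and Minimax Error

Let $\phi$ be the standard normal density and $Z$ a standard normal variable. Each of the following models consists of all distributions that satisfy Assumption 1 and the stated outcome condition for $t=0,1$.

- **Model $\mathcal G$:** $g_t(y\mid x)=\phi(y-m_t(x))$, where $m_t$ is measurable and $|m_t(X)|\le B$ almost surely.
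- **Model $\mathcal T_r$, $r\ge1$:** $P(|Y^{(t)}-\mu^{(t)}|>y)\le2\exp(-y^r)$ for all $y\ge0$.

After rescaling, the clean outcomes in the Gaussian-error simulations of Harada and Fujisawa satisfy the first condition for uniform covariates, and the second, with $r=2$, for Gaussian covariates.

For a model $\mathcal M$, the minimax root mean square error is
$$R_n(\mathcal M)=\inf_{\hat\mu}\sup_{\mathcal M}\big\{\mathbb E(\hat\mu-\mu^{(1)})^2\big\}^{1/2}.$$
The estimator may use $p$, the distribution of $X$, and all the constants above. We define $R_n^{\rm ATE}(\mathcal M)$ in the same way for the ATE. From now on, $\mu$, $m$ and $\varepsilon$ refer to the treated arm, and $a_n\sim b_n$ means $a_n/b_n\to1$.

### 2.3 Density Power Estimators Under Heterogeneous Contamination

With a Gaussian weight, the density power estimating function at a candidate mean $u$ is $(y-u)e^{-\gamma(y-u)^2/2}$, where the variance of the weight is absorbed into $\gamma\ge0$. Under the true propensity score, the IPW equation and both DR equations of Harada and Fujisawa have the same expectation.

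No choice of $\gamma$ removes their bias. In $\mathcal G$, let $(m(X),\varepsilon(X))$ equal $(B,\varepsilon_-)$ or $(-B,\varepsilon_+)$ with equal probabilities, so that $\mu=0$. The clean observations contribute a positive multiple of
$$\Gamma(B-u)e^{-\gamma'(B-u)^2/2}-(B+u)e^{-\gamma'(B+u)^2/2},\qquad \gamma'=\frac{\gamma}{1+\gamma}.$$
A root with $|u|\le B/2$ satisfies
$$\Lambda=\log\frac{B+u}{B-u}-2\gamma'Bu\le(3/B+2B)|u|.$$
The roots therefore stay away from $\mu$ uniformly in $\gamma$, even if the outliers contribute nothing.

## 3. Limits of Outlier Resistance

### 3.1 Gaussian Errors

Define
$$K_n=\frac{\log n}{2\log\big(\log n\,/\min\{D_n,\sqrt{\log n}\}\big)} .$$

**Theorem 1.** *As $n\to\infty$,*
$$R_n(\mathcal G)\sim\frac{\Lambda B}{\pi K_n},\qquad R_n^{\rm ATE}(\mathcal G)\sim\frac{2\Lambda B}{\pi K_n}.$$
*In particular, if $D_n=D(\log n)^{\alpha}$ with $D>0$ and $0\le\alpha\le1/2$, then*
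$$R_n(\mathcal G)\sim\frac{2(1-\alpha)\Lambda B}{\pi}\cdot\frac{\log\log n}{\log n}.$$
*The value for $\alpha=1/2$ holds for every sequence $D_n\ge\sqrt{\log n}$.*

A fixed window gives uniform consistency even if it is short, does not contain $\mu$, and most observations are outliers. On the other hand, outliers so distant that they are recognized without error still force a logarithmic rate. The leading term does not involve the propensity score, and it involves the contamination ratio only through $\Lambda$. Rescaling shows that it is the same for every fixed, known, positive error variance.

### 3.2 Unknown Outcome Distribution

Define $L_n=\min\{D_n,(\log n)^{1/r}\}$.

**Theorem 2.** *(i) If $r>1$ and $D_n\to\infty$, then*
$$R_n(\mathcal T_r)\sim\frac{\Lambda}{2L_n^{\,r-1}},\qquad R_n^{\rm ATE}(\mathcal T_r)\sim\frac{\Lambda}{L_n^{\,r-1}}.$$
*(ii) If $r=1$, or if $r>1$ and $D_n$ is bounded, then both minimax errors are bounded away from zero.*

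By part (ii), symmetry, distant outliers and a correct propensity score do not suffice for uniform consistency. In this sense, a bias such as the one found by Harada and Fujisawa is unavoidable under their assumptions. Part (i) shows exactly how much a lighter tail gains.

### 3.3 Summary

Table 1 collects the results for a fixed window and a wide one.

| Model | $D_n$ fixed | $D_n\ge\log n$ |
|---|---|---|
| $\mathcal G$ | $\dfrac{2\Lambda B}{\pi}\dfrac{\log\log n}{\log n}$ | $\dfrac{\Lambda B}{\pi}\dfrac{\log\log n}{\log n}$ |
| $\mathcal T_r$, $r>1$ | bounded away from $0$ | $\dfrac{\Lambda}{2(\log n)^{1-1/r}}$ |
| $\mathcal T_1$ | bounded away from $0$ | bounded away from $0$ |

*Table 1. Leading term of the minimax error for $\mu^{(1)}$.*

**Remark.** These are worst-case statements over measurable $m$ and $\varepsilon$. They do not exclude faster rates when either function is smooth or correctly modeled. We also make no claim that the leading terms are accurate at moderate sample sizes.

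## 4. Optimal IPW-type Estimators

Let $\check p$ be a nonrandom working propensity score with values in $[c_0,1]$. It need not equal $p$. After weighting, a clean treated observation carries the weight
$$w(x)=(1-\varepsilon(x))\,p(x)/\check p(x).$$
Put $\Lambda_w=\log(\sup w/\inf w)$. Then $\Lambda_w\le\Lambda$ if $\check p=p$, and $\Lambda_w\le\Lambda+2\log(1/c_0)$ always. Throughout this section, $\eta\in(0,1/10)$ is fixed.

Both estimators rest on one observation. Suppose that an odd increasing function $F$ satisfies $F'\ge\lambda F$ on the positive axis. Moving the candidate center by $b$ then unbalances a symmetric pair of points by a factor of at least $e^{2\lambda b}$. The weights cannot offset this once $2\lambda b>\Lambda_w$. A good estimating function should therefore *grow* as quickly as possible over the clean data, whereas the density power weight makes it decay.

### 4.1 Hyperbolic Estimator

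For $\mathcal T_r$, let $\lambda=(1-\eta)L_n^{r-1}$ and solve
$$\sum_{i=1}^n\frac{T_i}{\check p(X_i)}\,\mathbb I(|Y_i|\le L_n)\,\sinh\{\lambda(Y_i-u)\}=0 .$$
The root is $(2\lambda)^{-1}\log(S_+/S_-)$, where
$$S_\pm=\frac1n\sum_{i=1}^n\frac{T_i}{\check p(X_i)}\,\mathbb I(|Y_i|\le L_n)\,e^{\pm\lambda Y_i}.$$
Let $\hat\mu_H$ be its projection onto $[-B,B]$, and set $\hat\mu_H=0$ if the sums vanish.

### 4.2 Polynomial Estimator

In $\mathcal G$, we can do better by applying $F$ to $m(X)$ in place of $Y$. Only about $K_n$ weighted moments of $m(X)$ can be estimated, so we take $F$ to be a polynomial of about that degree.

**Lemma 1.** *For all large $k$, there is an odd polynomial $Q_k$ of degree at most $k$ that is nondecreasing on $\mathbb R$ and satisfies*
$$Q_k'(x)\ge\max\Big\{1,\ (1-\eta)\frac{\pi k}{2}\,Q_k(x)\Big\},\qquad 0\le x\le1 .$$
*Its coefficients are bounded by $C^k$, where $C$ does not depend on $k$.*

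For comparison, the monomial $x^k$ gives only the growth rate $k$.

**Lemma 2.** *Let $k=\lfloor(1-3\eta)K_n\rfloor$. For all large $n$, there are functions $\psi_0,\dots,\psi_k$ that vanish outside the window and satisfy*
$$\sup_y|\psi_j(y)|\le n^{(1-\eta)/2},\qquad \sup_{|\theta|\le B}\big|\mathbb E\psi_j(\theta+Z)-\theta^j\big|\le n^{-\eta/5}.$$

With this $k$, put $F(x)=Q_k\big(x/\{(1+\eta)B\}\big)$ and expand $F(\theta-u)=\sum_{j\le k}c_j(u)\theta^j$. Define
$$\hat\Psi(u)=\frac1n\sum_{i=1}^n\frac{T_i}{\check p(X_i)}\sum_{j=0}^kc_j(u)\psi_j(Y_i),\qquad \hat\mu_P=\sup\{u\in[-B,B]:\hat\Psi(u)\ge0\},$$
where the supremum of the empty set is $-B$.

### 4.3 Asymptotic Properties

**Theorem 3.** *For all large $n$, uniformly over $\check p$ and over the model concerned, each of the following holds with probability at least $1-n^{-\eta/2}$.*

*(i) In $\mathcal G$,*
$$|\hat\mu_P-\mu|\le\frac{(\Lambda_w+\eta)B}{(1-6\eta)\pi K_n}.$$
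*(ii) In $\mathcal T_r$, with $r>1$ and $D_n\to\infty$,*
$$|\hat\mu_H-\mu|\le\frac{\Lambda_w+\eta}{2(1-\eta)L_n^{r-1}}.$$

Neither estimator uses $\varepsilon_\pm$ or a fitted outcome regression. A wrong propensity score changes only the constant in the bound, so the estimators remain consistent where double robustness gives no guarantee.

**Remark.** Given an upper bound on $\Lambda_w$, Theorem 3 supplies an interval that covers $\mu$ with probability tending to one. Projecting another estimator onto this interval cannot increase its error on the event of coverage. A density power estimator can thus be made uniformly consistent in these models while keeping its rate of convergence in probability wherever it already works.

## 5. Least Favorable Contamination

We look for an outcome that is symmetric about $b>0$, but whose contaminated distribution is almost symmetric about zero. It then cannot be distinguished from its mirror image, which has mean $-b$.

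Let $0<b\le B$, let $\xi$ be a random variable with finitely many values, and let $\zeta\in\{+,-\}$ be an independent fair sign. We give a unit the regression value $\theta=b+\zeta\xi$ and the contamination ratio $\varepsilon_\zeta$. For an even error density $q$, define
$$s(y)=\mathbb E[(1-\varepsilon_\zeta)\,q(y-\theta)],\qquad \Delta(y)=s(y)-s(-y),$$
$$H^2=\int_{-D_n}^{D_n}\Big(\sqrt{s(y)}-\sqrt{s(-y)}\Big)^2dy .$$

**Lemma 3.** *Let $\mathcal M$ be $\mathcal G$ or $\mathcal T_r$. Suppose that $\int|\Delta|\le\varepsilon_+$, and that the densities $q(y\mp m(x))$ satisfy the outcome condition of $\mathcal M$ whenever $m(X)$ has the law of $\theta$. Then*
$$R_n(\mathcal M)^2\ge b^2(1-\sqrt n\,H),\qquad R_n^{\rm ATE}(\mathcal M)^2\ge4b^2(1-\sqrt n\,H).$$

For $\mathcal T_r$, a truncated geometric law for $\xi$ is least favorable. For $\mathcal G$, we use the following counterpart of Lemma 1.

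**Lemma 4.** *Let $k\ge1$ and $b=\Lambda B/(\pi k+2\Lambda)$. There is a finitely valued $\xi$ with $|\xi|\le B-b$ such that*
$$\mathbb E\big[(1-\varepsilon_\zeta)\,\theta^je^{-\theta^2/2}\big]=0\qquad\text{for all odd }j\le k .$$

In all these constructions, the outlier density does not depend on $X$. The contamination ratio takes only two values, and its average is $(\varepsilon_-+\varepsilon_+)/2$. The lower bounds therefore remain valid when this average, which the bias correction of Harada and Fujisawa estimates, is known exactly.

## Appendix A. Polynomial Constructions

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $B,\varepsilon_\pm,c_0,r,\eta$ and $\inf_nD_n$.

We use three facts about the Legendre polynomials $P_i$. They are bounded by 1 on $[-1,1]$. They are orthogonal there, with $\int_{-1}^1P_i^2=1/(i+\frac12)$. By the three-term recurrence, the absolute values of the coefficients of $P_i$ sum to at most $3^i$.

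### A.1 The Potential for the Weight $e^{-|x|}$

This subsection is classical (Mhaskar and Saff, 1984; Saff and Totik, 1997), and we include the arguments for completeness. Let $\sigma$ be the mixture of the arcsine laws on $[-\rho,\rho]$, with $\rho$ uniform on $(0,1)$. Let $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. The integral of $\log|z-y|$ against the arcsine law on $[-\rho,\rho]$ is $\log(\rho/2)+G(z/\rho)$. Hence
$$U(z):=\log(2e)+\int\log|z-y|\,\sigma(dy)=\int_0^1G(z/\rho)\,d\rho .$$
Since $G$ is continuous and $G(z)\le\log(2|z|+1)$, dominated convergence shows that $U$ is continuous on $\mathbb C$. The first expression shows that $U$ is harmonic off $[-1,1]$, that $U(z)=\log|z|+O(1)$ at infinity, and that $U(x+iy)$ is strictly increasing in $|y|$. For real $x\neq0$,
$$U(x)=|x|\int_0^{\min\{1,1/|x|\}}\operatorname{arcosh}(1/v)\,dv .$$
Because $\int_0^1\operatorname{arcosh}(1/v)\,dv=\int_0^\infty du/\cosh u=\pi/2$, we have
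$$U(x)\le\frac\pi2|x|\quad(x\in\mathbb R),\qquad\text{with equality for }|x|\le1. \tag{A1}$$

**Lemma A1 (Mhaskar and Saff).** *If $Q\ne0$ is a polynomial of degree at most $k$, where $k\ge1$, and $\lambda>0$, then $|Q(y)|e^{-\lambda|y|}$ attains its maximum over $\mathbb R$ at a point with $|y|\le a:=\pi k/(2\lambda)$.*

*Proof.* Let $M$ be the maximum over $[-a,a]$. The function $\log|Q(az)|-kU(z)$ is upper semicontinuous, subharmonic off $[-1,1]$, and bounded above near infinity. By (A1), it is at most $\log M$ on $[-1,1]$. The maximum principle gives the same bound everywhere. Thus $|Q(ax)|\le Me^{kU(x)}\le Me^{\lambda a|x|}$ for all real $x$. ∎

### A.2 Proof of Lemma 1

We use the standard method of interpolation at nodes distributed according to $\sigma$. Let $N=\lfloor k/2\rfloor$, let $y_1<\dots<y_N$ be the $i/(N+1)$-quantiles of $\sigma$, and put
$$\omega(z)=(2e)^N\prod_{i=1}^N(z-y_i).$$
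The empirical measure of the nodes converges weakly to $\sigma$. Hence $N^{-1}\log|\omega|\to U$ uniformly on compact subsets of $\mathbb C\setminus[-1,1]$. For real $x$ and $v>0$, we have $|\omega(x)|\le|\omega(x+iv)|$. Letting $N\to\infty$ and then $v\to0$, and using (A1), we obtain
$$|\omega(x)|\le\exp\{N(\pi|x|/2+o(1))\}\qquad\text{uniformly on }[-1,1]. \tag{A2}$$

Put $a=1-\eta/2$, and choose $h>0$ with $h^2<1-a^2$. Then choose $\kappa\in(0,\eta/4)$ with
$$\kappa<\min_{|x|\le1}\{U(x+ih)-U(x)\}.$$
Let $\varphi(z)=\pi z/2-\kappa z^2$ and $f=e^{N\varphi}$. For $z=x+iy$ with $|x|\le1$, (A1) gives
$$\operatorname{Re}\varphi(z)-U(z)\le-\kappa x^2+\kappa y^2-\{U(x+iy)-U(x)\}.$$
On all four sides of the rectangle with corners $\pm1\pm ih$, the right side is at most $-\kappa(1-h^2)<-\kappa a^2$. Move the vertical sides slightly outward. By continuity, we obtain a fixed contour $\mathcal C$ around $[-1,1]$ on which $\operatorname{Re}\varphi-U\le-\kappa a^2-c$.

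Let $A$ be the real polynomial of degree less than $N$ that interpolates $f$ at the nodes. Hermite's formula states that
$$f(x)-A(x)=\frac{\omega(x)}{2\pi i}\oint_{\mathcal C}\frac{f(z)}{\omega(z)(z-x)}\,dz .$$
With (A2), it gives, uniformly for $|x|\le a$,
$$|f(x)-A(x)|\le\exp\{N(\pi|x|/2-\kappa a^2-c+o(1))\}=o(1)\max\{f(x),f(-x)\}.$$

Define
$$Q_k(x)=2\int_0^x\{A(av)^2+A(-av)^2\}\,dv .$$
This polynomial is odd and nondecreasing, and its degree is at most $2N-1\le k$. Put $\beta=\pi Na$ and $M=2\kappa Na^2$. The approximation above yields
$$Q_k'(x)=(4+o(1))\cosh(\beta x)\,e^{-Mx^2}\qquad\text{uniformly on }[-1,1]. \tag{A3}$$
Since $M\le\beta$, the right side is at least $2+o(1)$, so $Q_k'\ge1$ for large $k$. Moreover, on $[0,1]$,
$$\frac{d}{dx}\big\{\sinh(\beta x)e^{-Mx^2}\big\}\ge(\beta-2M)\cosh(\beta x)e^{-Mx^2}.$$
Integrating from 0 and using (A3) twice, we get
$$(\beta-2M)\,Q_k(x)\le(4+o(1))\sinh(\beta x)e^{-Mx^2}\le(1+o(1))\,Q_k'(x).$$
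Here $\beta-2M\ge\pi Na(1-4\kappa/\pi)$ and $a(1-4\kappa/\pi)>1-\eta$. This proves the differential inequality for large $k$.

Finally, (A3) gives $|Q_k|\le C^k$ on $[-1,1]$. Expanding $Q_k$ in Legendre polynomials then bounds its coefficients by $C^k$. ∎

### A.3 Proof of Lemma 2

Write $K=K_n$ and $d=\min\{D_n,\sqrt K\}$. We first show that
$$K\to\infty,\qquad C^K=n^{o(1)},\qquad (K/d)^K=n^{1/2+o(1)}. \tag{A4}$$
Let $\ell=(\log n)/(2K)$. Then $\frac12\log\log n\le\ell\le\log\log n+O(1)$, which gives the first two claims. Also, $d\le\min\{D_n,\sqrt{\log n}\}\le d\sqrt{2\ell}$. Hence $\log(K/d)=\ell+O(\log\ell)$, which gives the third. Since $d$ is bounded away from zero, (A4) also implies $K^K\ge n^{1/2+o(1)}$.

Let $I=\lfloor\eta K/2\rfloor$ and $N=\lfloor(1-\eta)K\rfloor$. All estimates below are uniform in $j\le k$ and $|\theta|\le B$. Define
$$q_j(\theta)=\theta^j\sum_{l=0}^I\frac{(\theta^2/2)^l}{l!}=\sum_iq_{ji}\theta^i .$$
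The coefficients lie in $[0,1]$, and the degree is at most $(1-2\eta)K$. Taylor's theorem and (A4) give
$$\big|e^{-\theta^2/2}q_j(\theta)-\theta^j\big|\le\frac{B^j(B^2/2)^{I+1}}{(I+1)!}\le C^KK^{-\eta K/2}\le n^{-\eta/4+o(1)}. \tag{A5}$$

Define a linear functional on polynomials of degree at most $N$ by $\mathcal A_j(v^i)=i!\,q_{ji}\,d^{-i}$. These values are at most $(K/d)^{(1-2\eta)K}=n^{1/2-\eta+o(1)}$. Put
$$W_j(v)=\sum_{i=0}^N\Big(i+\frac12\Big)\mathcal A_j(P_i)\,P_i(v).$$
By orthogonality, $\int_{-1}^1W_j(v)v^i\,dv=i!\,q_{ji}d^{-i}$ for $i\le N$. Furthermore,
$$\sup_{[-1,1]}|W_j|\le(N+1)^23^N\,n^{1/2-\eta+o(1)}=n^{1/2-\eta+o(1)}.$$

Now define
$$\psi_j(y)=\frac{W_j(y/d)}{d\,\phi(y)}\,\mathbb I(|y|\le d).$$
For $|y|\le d$, we have $1/\{d\phi(y)\}\le Ce^{K/2}=n^{o(1)}$, which proves the first bound of the lemma. Next,
$$\mathbb E\psi_j(\theta+Z)=e^{-\theta^2/2}\int_{-1}^1W_j(v)\,e^{\theta vd}\,dv .$$
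Expand the exponential inside the integral. The terms of degree at most $N$ contribute exactly $q_j(\theta)$. The remaining terms contribute at most
$$2\sup_{[-1,1]}|W_j|\;e^{Bd}\frac{(Bd)^{N+1}}{(N+1)!}\le n^{1/2-\eta+o(1)}\,C^K(d/K)^{(1-\eta)K}=n^{-\eta/2+o(1)}$$
in absolute value. Together with (A5), this proves the second bound. ∎

### A.4 Proof of Lemma 4

Let $F_j(y)=y^je^{-y^2/2}$. For odd $j$,
$$\mathbb E[(1-\varepsilon_\zeta)F_j(\theta)]=\frac{1-\varepsilon_+}{2}\,\mathbb E[F_j(\xi+b)-\Gamma F_j(\xi-b)].$$
It suffices to show that the origin lies in the convex hull of the vectors
$$\big(F_j(x+b)-\Gamma F_j(x-b)\big)_{j\le k,\ j\text{ odd}},\qquad|x|\le B-b .$$
Suppose that it does not. The hull is compact, so strict separation gives an odd polynomial $Q\ne0$ of degree at most $k$ such that $F(y)=Q(y)e^{-y^2/2}$ satisfies
$$F(x+b)>\Gamma F(x-b)\qquad\text{for all }|x|\le B-b. \tag{A6}$$

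Let $\lambda=\Lambda/(2b)$, so that $\pi k/(2\lambda)=B-2b$. The factor $e^{-y^2/2}$ decreases in $|y|$. By Lemma A1, the function $|F(y)|e^{-\lambda|y|}$ therefore attains its maximum over $\mathbb R$ at some $y_0$ with $|y_0|\le B-2b$. Since $F$ is odd, we may take $F(y_0)>0$. Applying (A6) at $x=y_0+b$ gives
$$F(y_0+2b)\,e^{-\lambda|y_0+2b|}>\Gamma e^{-2\lambda b}F(y_0)\,e^{-\lambda|y_0|}=F(y_0)\,e^{-\lambda|y_0|}.$$
This contradicts the choice of $y_0$. ∎

## Appendix B. Proofs of the Upper Bounds

Put $w_0=\inf w$. Then $w_0\ge c_0(1-\varepsilon_+)$ and $w_0\le w\le e^{\Lambda_w}w_0\le1/c_0$.

### B.1 Proof of Theorem 3(i)

The Gaussian characteristic function has no zeros, so the symmetry of $Y^{(1)}$ implies that $V=m(X)-\mu$ is symmetric about zero. Since $V\le B-\mu$ and $-V\le B+\mu$, symmetry gives $|V|\le B$ almost surely. Let
$$B'=(1+\eta)B,\qquad\lambda=\frac{(1-\eta)\pi k}{2B'},\qquad b=\frac{\Lambda_w+\eta}{2\lambda}.$$
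For large $n$, we have $c/\log n\le b\le\eta B$, and $b$ is at most the bound claimed in the theorem. By Lemma 1, $F'\ge\max\{1/B',\lambda F\}$ on $[0,B']$. Writing $F^+=\max\{F,0\}$, we obtain
$$F^+(V-b)\le e^{-2\lambda b}F^+(V+b)=e^{-\Lambda_w-\eta}F^+(V+b). \tag{B1}$$
Indeed, the left side vanishes if $V\le b$, and otherwise $[V-b,V+b]\subset[0,B']$.

The function $\Psi(u)=\mathbb E[w(X)F(m(X)-u)]$ is nonincreasing. The negative part of $F(V+b)$ is $F^+(-V-b)$, which has the same law as $F^+(V-b)$. Hence, by (B1) and $P(V\ge0)\ge1/2$,
$$\begin{aligned}\Psi(\mu-b)&\ge w_0\big\{\mathbb EF^+(V+b)-e^{\Lambda_w}\mathbb EF^+(V-b)\big\}\\&\ge w_0(1-e^{-\eta})\,\mathbb EF^+(V+b)\\&\ge w_0(1-e^{-\eta})\frac{b}{2B'}\ \ge\ \frac{c}{\log n}.\end{aligned}$$
Replacing $V$ by $-V$ gives $\Psi(\mu+b)\le-c/\log n$.

Let $\hat M_j=n^{-1}\sum_iT_i\psi_j(Y_i)/\check p(X_i)$ and $M_j=\mathbb E[w(X)m(X)^j]$. The outliers do not contribute to $\hat M_j$, because $\psi_j$ vanishes outside the window. Lemma 2 therefore gives
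$$|\mathbb E\hat M_j-M_j|\le n^{-\eta/5}/c_0,\qquad\operatorname{Var}(\hat M_j)\le n^{-\eta}/c_0^2 .$$
By Chebyshev's inequality, $\max_{j\le k}|\hat M_j-M_j|\le Cn^{-\eta/5}$ outside an event of probability at most $C(k+1)n^{-3\eta/5}\le n^{-\eta/2}$. Lemma 1 gives $\sum_j|c_j(u)|\le C^k$ for $|u|\le B$. Outside that event, (A4) then yields
$$\sup_{|u|\le B}|\hat\Psi(u)-\Psi(u)|\le n^{-\eta/5+o(1)}=o(1/\log n).$$
Within $[-B,B]$, the function $\hat\Psi$ is thus positive for $u\le\mu-b$ and negative for $u\ge\mu+b$. It follows that $|\hat\mu_P-\mu|\le b$. ∎

### B.2 Proof of Theorem 3(ii)

Write $L=L_n\to\infty$ and $V=Y^{(1)}-\mu$. Since $L\le D_n$,
$$e^{\mp\lambda\mu}\,\mathbb ES_\pm=\mathbb E\big[w(X)\,e^{\pm\lambda V}\,\mathbb I(|V+\mu|\le L)\big].$$
By symmetry, $A=\mathbb E[e^{\pm\lambda V}\mathbb I(|V|\le L-B)]$ does not depend on the sign, and $A\ge P(|V|\le L-B)\ge1/2$ for large $n$. The region $L-B<|V|\le L+B$ contributes at most
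$$2\exp\{\lambda(L+B)-(L-B)^r\}=\exp\{-(\eta+o(1))L^r\}=o(1)$$
to the expectation of $e^{\pm\lambda V}$. Consequently,
$$w_0A\le e^{\mp\lambda\mu}\,\mathbb ES_\pm\le(1+o(1))\,e^{\Lambda_w}w_0A .$$

The variable $e^{\mp\lambda\mu}S_\pm$ is an average of independent terms in $[0,e^{\lambda(L+B)}/c_0]$. Since $L^r\le\log n$,
$$\frac{\operatorname{Var}(S_\pm)}{(\mathbb ES_\pm)^2}\le\frac{e^{\lambda(L+B)}}{nc_0w_0A}\le n^{-\eta+o(1)}.$$
By Chebyshev's inequality, both ratios $S_\pm/\mathbb ES_\pm$ are within $n^{-\eta/5}$ of 1 with probability at least $1-n^{-\eta/2}$. On this event,
$$2\lambda|\hat\mu_H-\mu|\le\Big|\log\frac{e^{-\lambda\mu}S_+}{e^{\lambda\mu}S_-}\Big|\le\Lambda_w+o(1)\le\Lambda_w+\eta .\qquad∎$$

### B.3 Upper Bounds in Theorems 1 and 2(i)

Take $\check p=p$, so that $\Lambda_w\le\Lambda$. Both estimators lie in $[-B,B]$. The exceptional event in Theorem 3 thus adds at most $2Bn^{-\eta/4}=o(1/\log n)$ to the root mean square error, which is negligible in both theorems. Letting $n\to\infty$ and then $\eta\to0$ gives the upper bounds for $R_n$. For the ATE, apply the same estimator to the control arm, with $1-T$ and $1-p$, and use Minkowski's inequality. ∎

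## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Lemma 3

*The outliers.* Let $\bar\varepsilon=(\varepsilon_-+\varepsilon_+)/2$, so that $\int s=1-\bar\varepsilon$. Since $\Delta$ is odd, its negative part satisfies $\int\Delta^-=\frac12\int|\Delta|\le\bar\varepsilon$. We can therefore choose a probability density $\delta$ of the form
$$\bar\varepsilon\,\delta(y)=\{\Delta^-(y)+\chi(y)\}\,\mathbb I(|y|>D_n),$$
where $\chi$ is even and nonnegative. Then $f=s+\bar\varepsilon\delta$ is a probability density. It equals $s$ in the window. Outside the window, it equals the even function $\max\{s(y),s(-y)\}+\chi(y)$. Hence
$$\int\Big(\sqrt{f(y)}-\sqrt{f(-y)}\Big)^2dy=H^2 .$$

*The covariates.* Because $X$ has no atoms, there is a measurable map $\iota$ into $[0,1)$ such that $\iota(X)$ is uniform. Fix an integer $N$. For $\tau=(\tau_0,\dots,\tau_{N-1})\in[0,1)^N$, define
$$v_\tau(x)=N\iota(x)+\tau_{\lfloor N\iota(x)\rfloor}\pmod 1 .$$
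For every $\tau$, the variable $v_\tau(X)$ is exactly uniform. Represent $(\theta,\zeta)$ as a function of a uniform variable, and put $m(x)=\theta(v_\tau(x))$ and $\varepsilon(x)=\varepsilon_{\zeta(v_\tau(x))}$.

Define a distribution $P_\tau$ by
$$g_1(y\mid x)=q(y-m(x)),\qquad g_0(y\mid x)=q(y+m(x)),$$
$$\varepsilon_1=\varepsilon_0=\varepsilon,\qquad\delta_1(y\mid x)=\delta(y),\qquad\delta_0(y\mid x)=\delta(-y).$$
Since $\theta$ is symmetric about $b$, the distribution $P_\tau$ belongs to $\mathcal M$, with $\mu^{(1)}=b$ and ATE $2b$. Its image $P_\tau'$ under $Y\mapsto-Y$ also belongs to $\mathcal M$, with $\mu^{(1)}=-b$ and ATE $-2b$.

*The comparison.* Let $\bar P$ and $\bar P'$ be the laws of the sample when $\tau$ is uniform on $[0,1)^N$. Outside an event of probability at most $n^2/N$, the indices $\lfloor N\iota(X_i)\rfloor$ are distinct. Given such covariates and the treatments, the variables $v_\tau(X_i)$ are independent and uniform. Under $\bar P$, the outcomes are then independent, with density $f(y)$ for treated units and $f(-y)$ for controls. Under $\bar P'$, these two densities are exchanged.

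Thus $\bar P$ and $\bar P'$ are each within $n^2/N$, in total variation, of a product law. The squared Hellinger distance between the two product laws is at most $nH^2$. Therefore
$$\mathrm{TV}(\bar P,\bar P')\le\sqrt n\,H+2n^2/N .$$
Every estimator satisfies $(\hat\mu-b)^2+(\hat\mu+b)^2\ge2b^2$. Integrating this against the minimum of $\bar P$ and $\bar P'$ shows that its maximum mean square error is at least $b^2\{1-\mathrm{TV}(\bar P,\bar P')\}$. Let $N\to\infty$. For the ATE, replace $b$ by $2b$ in the last step. ∎

### C.2 Lower Bound in Theorem 1

Fix $\eta\in(0,1)$, let $K$ and $d$ be as in (A4), and take $k=\lceil(1+\eta)K\rceil$. Take $q=\phi$, with $b$ and $\xi$ from Lemma 4. Then $|\theta|\le B$, so the outcome condition of $\mathcal G$ holds. We have
$$s(y)=\phi(y)\,\mathbb E\big[(1-\varepsilon_\zeta)e^{\theta y-\theta^2/2}\big]\ge c\,\phi(y)e^{-B|y|},$$
$$\Delta(y)=2\phi(y)\,\mathbb E\big[(1-\varepsilon_\zeta)e^{-\theta^2/2}\sinh(\theta y)\big].$$
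By Lemma 4, the terms of degree at most $k$ in the series of $\sinh$ have zero expectation. Hence
$$|\Delta(y)|\le2\phi(y)\,e^{B|y|}\,\frac{(B|y|)^k}{k!}.$$

The Cauchy–Schwarz inequality and $\mathbb EZ^{2j}\le(2j)^j$ give $\mathbb E[|Z|^je^{3B|Z|}]\le C(2j)^{j/2}$. With $j=k$, this yields $\int|\Delta|\le C^kk^{-k/2}\to0$, so Lemma 3 applies for large $n$. Next, use either $j=2k$ or the bound $|y|\le D_n$ to obtain
$$\begin{aligned}H^2\le\int_{-D_n}^{D_n}\frac{\Delta(y)^2}{s(y)}\,dy&\le\frac{CB^{2k}}{(k!)^2}\int_{-D_n}^{D_n}y^{2k}e^{3B|y|}\phi(y)\,dy\\&\le C^k\Big(\frac{\min\{D_n,\sqrt k\}}{k}\Big)^{2k}\le C^K\Big(\frac dK\Big)^{2(1+\eta)K}.\end{aligned}$$
By (A4), $H^2\le n^{-1-\eta+o(1)}$, so $\sqrt n\,H\to0$. Lemma 3 gives
$$R_n(\mathcal G)\ge(1-o(1))\frac{\Lambda B}{\pi k+2\Lambda}=\frac{1-o(1)}{1+\eta}\cdot\frac{\Lambda B}{\pi K_n},$$
and twice this bound for the ATE. Letting $\eta\to0$ completes the proof of Theorem 1. ∎

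### C.3 Lower Bounds in Theorem 2

Let $\lambda>0$, $b=\Lambda/(2\lambda)$, and let $J\ge1$ be an integer. Take $q$ uniform on $[-b,b]$, and let
$$P\{\xi=(2j+1)b\}=\nu_j\propto\Gamma^{-j},\qquad j=0,\dots,J-1 .$$
In the mixture $s$, the component centered at $2ib$ has mass $(1-\varepsilon_+)\nu_{i-1}/2$ for $1\le i\le J$. The component centered at $-2ib$ has mass $(1-\varepsilon_+)\Gamma\nu_i/2$ for $0\le i\le J-1$. Since $\Gamma\nu_i=\nu_{i-1}$, the function $s$ is the sum of an even function and the single component centered at $2Jb$. That component has mass at most $\Gamma^{1-J}/2$. Consequently,
$$H^2\le\int|\Delta|\le\Gamma^{1-J},\qquad\text{and}\qquad H=0\ \text{ if }(2J-1)b\ge D_n. \tag{C1}$$
In both arms, the outcome differs from its mean by at most $\xi+b$. Since $\sum_{j\ge i}\nu_j\le\Gamma^{-i}$,
$$P(|Y^{(t)}-\mu^{(t)}|>y)\le\min\{1,\Gamma e^{-\lambda y}\}\,\mathbb I(y<2Jb). \tag{C2}$$

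*The case $r>1$.* Fix $\eta>0$ and let $L$ be large. Take $\lambda=(1+\eta)L^{r-1}$, and let $J$ be the smallest integer with $(2J-1)b\ge L$. Then $b\le B$ and $2Jb\le L+3b$. Also,
$$\Gamma^{1-J}=\Gamma e^{-2Jb\lambda}\le\Gamma e^{-(1+\eta)L^r}\le\varepsilon_+ .$$
The tail condition of $\mathcal T_r$ is trivial for $y\le\log2$, and it follows from (C2) for $y\ge L+3b$. For the remaining $y$ and all sufficiently large $L$,
$$\lambda y-y^r\ge(\log2)\{\lambda-(L+3b)^{r-1}\}\ge\Lambda,$$
so the right side of (C2) is at most $e^{-y^r}$. Lemma 3 therefore applies for all sufficiently large $L$.

For part (i), take $L=L_n$. If $L_n=D_n$, then $H=0$ by (C1). Otherwise $L_n^r=\log n$, and $nH^2\le\Gamma n^{-\eta}$. In both cases,
$$R_n(\mathcal T_r)\ge(1-o(1))\,b=\frac{1-o(1)}{1+\eta}\cdot\frac{\Lambda}{2L_n^{r-1}},$$
and twice this bound holds for the ATE. Let $\eta\to0$.

If $D_n$ is bounded, take a fixed large $L\ge\sup_nD_n$. Then $H=0$ and $b$ does not depend on $n$, which proves part (ii) for $r>1$.

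*The case $r=1$.* Take $b=\frac12\min\{\Lambda,\log2,2B\}$, so that $\lambda\ge1$. Then
$$\min\{1,\Gamma e^{-\lambda y}\}\le(\Gamma e^{-\lambda y})^{1/\lambda}=e^{2b}e^{-y}\le2e^{-y},$$
and the tail condition holds for every $J$. Letting $J\to\infty$ in (C1) and Lemma 3 gives $R_n(\mathcal T_1)\ge b$ and $R_n^{\rm ATE}(\mathcal T_1)\ge2b$ for every $n$ and every window. This completes the proof of Theorem 2. ∎
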